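# Coalitional Manipulation for River and Other Branching Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

River is a Condorcet method that differs from ranked pairs in one respect: it never locks a second defeat of the same candidate. Ranked pairs is NP-hard to manipulate. We prove that weighted coalitional manipulation (WCM) of River is polynomial for any number of candidates and manipulators. This holds in the co-winner and the unique winner versions, with ties between margins broken either in a fixed order or in all possible ways.

The result is a case of a general theorem. One algorithm solves WCM for River, for Schulze's rule, and for every rule that elects the root of a heaviest out-branching whose arc weights are strictly increasing, polynomial-time computable integer functions of the margins. The algorithm also finds a single vote with which a lighter opposing coalition blocks every candidate that the manipulators cannot force. Hence online manipulation of these rules is polynomial in the co-winner model.

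Finally, we prove a converse. Consider the rules that lock defeats from strongest to weakest, never close a cycle, otherwise always accept a candidate's first defeat, and decide on further defeats from the shape of the locked graph. Every such rule either elects the same winners as River or is NP-hard to manipulate, even for one voter.

## 1 Introduction

By the theorem of Gibbard [9] and Satterthwaite [14], a reasonable voting rule cannot always reward honesty. Bartholdi, Tovey and Trick [1] proposed to look instead for rules under which a profitable lie is hard to find. One would like to know which features of a rule provide this protection and which remove it.

Two well-known Condorcet methods make the question concrete. Ranked pairs [18] and Schulze's rule [16] both resolve majority cycles by giving up weak defeats. Yet ranked pairs is NP-hard to manipulate for a single voter [19], while Schulze's rule is easy. Parkes and Xia [13] showed this for one manipulator in the unique winner model. Gaspers, Kalinowski, Narodytska and Walsh [8] showed that a coalition can always vote identically. They solved the unweighted problem for any coalition, and the weighted problem for a bounded number of candidates. Müller and Kosub [12] removed that bound. These algorithms are specific to Schulze's comparison of path strengths.

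A third method, River, was proposed by Heitzig and recently analysed by Döring, Brill and Heitzig [3]. It runs like ranked pairs but keeps at most one defeat of each candidate. With suitable tie-breaking it is independent of Pareto-dominated candidates, which the other two rules are not. Döring, Malanowski and Neubert [4] showed that the candidates who win under some tie-breaking order can be found in polynomial time. We know of no earlier result on the complexity of manipulating River.

In this paper we show that Schulze's rule and River are vulnerable for the same reason: both elect the root of an optimal out-branching. We define a class of *branching rules*. It contains Schulze's rule, River with fixed or parallel-universe tie-breaking, and all rules that maximize over out-branchings a sum of strictly increasing, efficiently computable integer functions of the margins. We prove three results.

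First, co-winner and unique winner WCM are polynomial for every branching rule, with no bound on the number of candidates, and the manipulators can always vote identically (Corollary 1). This contains the manipulation results for Schulze's rule cited above. With no manipulators, it also gives the polynomial-time result of [4].

Second, the algorithm has a dual. When a lighter coalition opposes the manipulators, one vote suffices to block all the candidates that they cannot force (Theorem 2). Consequently, the constructive and destructive online manipulation problems of Hemaspaandra, Hemaspaandra and Rothe [10] are polynomial for branching rules in the co-winner model. In general, online manipulation can be PSPACE-complete [10].

Third, the tree structure is exactly what makes River easy. Among the *locking rules* defined in Section 2, which range from River to ranked pairs, every rule that ever disagrees with River is NP-hard to manipulate (Theorem 3). This extends the hardness theorem for ranked pairs in [19] to a dichotomy.

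Our method attaches a potential to each candidate and describes the coalition's power by inequalities on cuts. Several ingredients are borrowed. Lemma 1 is the max-plus form of the Markov chain tree theorem [6], and its conclusion is known as max-balancing [15]. The analogy with optimizing a stationary distribution, as in [2], suggested our approach. From [8] we take the ideas of growing a tree from the preferred candidate and of tightening upper bounds until they are stable. We also use bit scaling [7] and the hierarchy of strong components [17]. We claim no novelty for viewing River and Schulze's rule as extreme cases of optimal branchings, but we need and prove a version that is exact in the presence of ties.

## 2 Definitions

**Voting systems.** Let $\mathcal C$ be a set of $m\ge2$ candidates. A *vote* is a strict total order on $\mathcal C$. Each voter has a positive integer weight, written in binary. In a profile $P$, the *margin* $w_P(x,y)$ is the weight of the voters who rank $x$ above $y$ minus the weight of those who rank $y$ above $x$. Any antisymmetric assignment of even margins is realized by unweighted voters, whose number is polynomial in $m$ and the largest margin [11].

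An *arc* is an ordered pair $(x,y)$ of distinct candidates, and $y$ is its *head*. A *weighting* $z$ assigns a real number to every arc, with no relation required between $z(x,y)$ and $z(y,x)$. An *out-branching* rooted at $c$ is a spanning tree on $\mathcal C$ with all arcs directed away from $c$.

**Locking rules.** A locking rule examines all arcs in a given order and maintains a set $L$ of *locked* arcs, initially empty. A *source* is a candidate with no incoming arc in $L$. The arc $(x,y)$ is treated as follows.

1. If it closes a directed cycle with $L$, it is skipped.
2. Otherwise, if $y$ is a source, it is locked.
3. Otherwise, the rule's *policy* decides whether it is locked.

The policy is any function of the arc set $L$ and the arc $(x,y)$ that is invariant under renaming candidates. In particular, it ignores candidates that these arcs do not touch. *Ranked pairs* always locks in step 3, and *River* never does. Other policies might allow two defeats per candidate, or just one extra arc in total.

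Once $(x,y)$ has been examined, $x$ and $y$ are not both sources. So once every pair has been examined in at least one direction, there is exactly one source. It reaches all candidates in $L$, and hence remains a source. This candidate is the winner. In an election the arcs are ordered by nonincreasing margin, so the winner is settled after the arcs of nonnegative margin. For River, the final set $L$ is an out-branching.

**Branching rules.** We use three maps from weightings to nonempty sets of candidates.

1. Let $\sigma_z(c)$ be the largest total $z$-weight of an out-branching rooted at $c$. Then $\mathrm{Sum}(z)$ is the set of candidates that maximize $\sigma_z$.
2. $\mathrm{Riv}(z)$ is the set of candidates that River elects for some ordering of the arcs by nonincreasing $z$.
3. The *strength* of a path is its smallest weight, and $S_z(x,y)$ is the largest strength of a path from $x$ to $y$. Then $\mathrm{Sch}(z)$ is the set of candidates $c$ with $S_z(c,x)\ge S_z(x,c)$ for all $x\neq c$.

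A *branching rule* consists of a map $f\in\{\mathrm{Sum},\mathrm{Riv},\mathrm{Sch}\}$ and a strictly increasing function $\varphi_e:\mathbb Z\to\mathbb Z$ for each arc $e$. We require that $\varphi_e(t)$ be computable in time polynomial in $m$ and the bit length of $t$. The winning set is
$$\mathcal W_P=f(z),\qquad\text{where } z(e)=\varphi_e(w_P(e)).$$

With $\varphi_e(t)=t$, the map Sch gives Schulze's rule, and Riv gives River with *parallel-universe tie-breaking* [4]. To break ties between margins in a fixed order, take $\varphi_e(t)=m^2t+p_e$ with distinct priorities $p_e\in\{0,\dots,m^2-1\}$.

**Example 1.** Let $\mathcal C=\{a,b,c,d\}$, with the following positive margins.

| arc | $(d,a)$ | $(c,d)$ | $(a,c)$ | $(b,d)$ | $(a,b)$ | $(b,c)$ |
|---|---|---|---|---|---|---|
| margin $w$ | 20 | 18 | 16 | 10 | 6 | 2 |

River locks $(d,a)$, $(c,d)$ and $(a,b)$, and elects $c$. The scores $\sigma_w$ of $a,b,c,d$ are $40,46,44,42$, so Sum elects $b$. Schulze's rule also elects $b$. ∎

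**Strategic behavior.** An instance of *weighted coalitional manipulation* (WCM) consists of the non-manipulators' profile $P^{NM}$, a set $M$ of manipulators with their weights, and a candidate $c$. The *co-winner* version asks whether $M$ can vote so that $c$ belongs to the winning set. The *unique winner* version asks whether $M$ can make the winning set equal to $\{c\}$. In *unweighted coalitional manipulation* (UCM), all voters have weight one.

## 3 Weighted Coalitional Manipulation

A coalition can move each margin within an interval, so we first study weightings that lie between two bounds $\ell\le u$. An arc $(x,y)$ is *forward* in a vote if $x$ is ranked above $y$, and *backward* otherwise. We say that a vote

- *controls* $z$ if $z\ge u$ on its forward arcs and $z\le\ell$ on its backward arcs;
- *strictly controls* $z$ if all these inequalities are strict;
- *restrains* $z$ if $z\ge\ell$ on its forward arcs and $z\le u$ on its backward arcs.

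In these definitions $z$ need not lie between $\ell$ and $u$. Control is what the manipulators can guarantee, and restraint is what a lighter opposing coalition can guarantee.

**Theorem 1.** *Let $f\in\{\mathrm{Sum},\mathrm{Riv},\mathrm{Sch}\}$. Given rational weightings $\ell\le u$, one can compute in polynomial time a nonempty set $F\subseteq\mathcal C$, a vote $\Lambda_c$ for each $c\in F$, and a vote $\Delta$, such that the following hold for every weighting $z$.*

*(a) If $\Lambda_c$ controls $z$, then $c\in f(z)$. If it strictly controls $z$, then $f(z)=\{c\}$.*

*(b) If $\Delta$ restrains $z$, then $f(z)\subseteq F$.*

Sections 3.1–3.3 prove the theorem for Sum. There we clear denominators and assume that $\ell$ and $u$ are integral. Section 3.4 derives the other two cases.

### 3.1 Constructing the manipulators' votes

A *potential* is a function $\pi:\mathcal C\to\mathbb R$. A *cut* is a nonempty proper subset $X$ of $\mathcal C$. Define
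$$\begin{aligned}
\mathrm{out}(z,\pi,X)&=\max\{z(x,y)+\pi(y): x\in X,\ y\notin X\},\\
\mathrm{in}(z,\pi,X)&=\max\{z(x,y)+\pi(y): x\notin X,\ y\in X\}.
\end{aligned}$$

**Lemma 1.** *For every weighting $z$ and every cut $X$, we have $\mathrm{out}(z,\sigma_z,X)=\mathrm{in}(z,\sigma_z,X)$.*

*Proof.* Let $(x,y)$ leave $X$, and let $T$ be a heaviest out-branching rooted at $y$. The path from $y$ to $x$ in $T$ contains an arc $(x',y')$ that enters $X$. Replacing this arc by $(x,y)$ gives an out-branching rooted at $y'$. Hence
$$z(x,y)+\sigma_z(y)\le z(x',y')+\sigma_z(y').$$
This proves one inequality. The other follows by taking the complement of $X$. ∎

Call a potential $\pi$ *admissible* if every cut $X$ satisfies
$$\mathrm{out}(\ell,\pi,X)\le \mathrm{in}(u,\pi,X).\tag{1}$$
By Lemma 1, $\sigma_z$ is admissible whenever $\ell\le z\le u$. Adding a constant preserves admissibility. So does taking the pointwise maximum of two admissible potentials, because both sides of (1) commute with this operation.

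Algorithm 1 turns an admissible potential into a vote.

**Algorithm 1.** Construction of the manipulators' vote.
```
Input: the weighting u, a potential π and a candidate c.
X = {c};  Λ = (c)
while X ≠ C do
    choose x ∈ X and y ∉ X that maximize u(x,y) + π(y)
    append y to Λ and add y to X
return Λ
```

**Lemma 2.** *Let $\pi$ be admissible, and let $\Lambda$ be the vote returned by Algorithm 1. If $\Lambda$ controls $z$, then every $y\ne c$ satisfies*
$$\sigma_z(c)-\sigma_z(y)\ge\pi(c)-\pi(y).$$
*If $\Lambda$ strictly controls $z$, then these inequalities are strict.*

*Proof.* Put $\delta=\sigma_z-\pi$. Consider the step that appends $y$, with current set $X$ and chosen arc $(x,y)$. This arc is forward, and all arcs entering $X$ are backward. By Lemma 1,
$$\begin{aligned}
\mathrm{out}(u,\pi,X)+\delta(y)&\le z(x,y)+\sigma_z(y)\\
&\le \mathrm{in}(z,\sigma_z,X)\\
&\le \mathrm{in}(\ell,\pi,X)+\max_{v\in X}\delta(v).
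\end{aligned}$$
Inequality (1) for the complement of $X$ says that $\mathrm{in}(\ell,\pi,X)\le\mathrm{out}(u,\pi,X)$. Thus $\delta(y)\le\max_{v\in X}\delta(v)$, and induction gives $\delta(y)\le\delta(c)$. Under strict control the first inequality in the chain is strict, so $\delta(y)<\delta(c)$. ∎

### 3.2 Computing the bounds

The best standing that $c$ can reach between the two bounds is
$$U(c)=\max_{\ell\le z\le u}\Big(\sigma_z(c)-\max_{y\in\mathcal C}\sigma_z(y)\Big).$$
The maximum exists by compactness. We have $U\le0$, and the set $F=\{c:U(c)=0\}$ is nonempty.

**Lemma 3.** *The potential $U$ is admissible and integral, and every admissible potential $\pi\le0$ satisfies $\pi\le U$. If $\ell'\le u'$ differ from $\ell,u$ by at most one on each arc, then the corresponding potential $U'$ satisfies $|U'-U|\le2(m-1)$.*

*Proof.* For each $c$, choose a weighting $z_c$ that attains $U(c)$. Then $U$ is the pointwise maximum of the admissible potentials $\sigma_{z_c}-\max\sigma_{z_c}$, so it is admissible.

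Let $\pi\le0$ be admissible, and run Algorithm 1 from $c$. Let $z$ equal $u$ on forward arcs and $\ell$ on backward arcs. Lemma 2 gives $\sigma_z(c)-\sigma_z(y)\ge\pi(c)$ for every $y$. Hence $U(c)\ge\pi(c)$. Taking $\pi=U$ shows that $U(c)$ is attained by an integral weighting, so it is an integer.

Finally, every weighting between $\ell$ and $u$ is within one, on each arc, of a weighting between $\ell'$ and $u'$, and conversely. Such a change moves each score by at most $m-1$. ∎

For $c\in F$, let $\Lambda_c$ be the output of Algorithm 1 with $\pi=U$. Since $U(c)-U(y)\ge0$ for all $y$, Lemma 2 gives property (a).

To compute $U$, we repair failures of (1). Say that $\pi$ *violates* the arc $(x,y)$ if some cut $X$ with $x\in X$ and $y\notin X$ satisfies
$$\ell(x,y)+\pi(y)>\mathrm{in}(u,\pi,X).$$
We call $X$ a *witness*. A potential is admissible exactly when it violates no arc.

Let $G_\theta(\pi)$ be the digraph of all arcs $(p,q)$ with $u(p,q)+\pi(q)\ge\theta$, and take $\theta=\ell(x,y)+\pi(y)$. Then $\pi$ violates $(x,y)$ if and only if $G_\theta(\pi)$ has no path from $y$ to $x$. Indeed, no arc of this digraph enters a witness. Conversely, if there is no such path, the candidates that reach $x$ form a witness. Thus a single all-pairs strongest path computation finds all violated arcs in $O(m^3)$ operations.

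**Lemma 4.** *Suppose that $\pi$ violates $(x,y)$ with witness $X$, and that a potential $\rho$ satisfies (1) for this cut $X$. Then $\rho(y)-\pi(y)<\max(\rho-\pi)$.*

*Proof.* With $\mu=\max(\rho-\pi)$, we have
$$\ell(x,y)+\rho(y)\le\mathrm{in}(u,\rho,X)\le\mathrm{in}(u,\pi,X)+\mu<\ell(x,y)+\pi(y)+\mu.\qquad∎$$

Take $\rho=U$. If an integral upper bound $\pi\ge U$ violates $(x,y)$, then $U(y)<\pi(y)$, so we may decrease $\pi(y)$ by one. Starting from zero, this could take exponentially many steps. Algorithm 2 avoids this by revealing the weights one bit at a time.

**Algorithm 2.** Computation of the bounds.
```
Input: integral weightings ℓ ≤ u.
let J ≥ 0 be least such that 2^J > |ℓ(e)|, |u(e)| for all arcs e
π = 0
for j = J, J−1, ..., 0 do
    ℓ_j = ⌊ℓ / 2^j⌋;  u_j = ⌊u / 2^j⌋
    π = min(0, 2π + 2m)
    while π violates an arc (x,y) with respect to ℓ_j, u_j do
        π(y) = π(y) − 1
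return π
```

**Proposition 1.** *Algorithm 2 returns $U$ after $O(m^5(J+1))$ arithmetic operations on integers with $O(J+\log m)$ bits.*

*Proof.* Let $U_j$ be the potential $U$ for the bounds $\ell_j\le u_j$. Suppose that the while loop of round $j$ starts with $U_j\le\pi\le0$. Lemma 4 shows that this remains true. When the loop stops, $\pi$ is admissible, so $\pi=U_j$ by Lemma 3.

In round $J$, the loop starts from $\pi=0$. All weights lie in $[-1,0]$, so $U_J\ge-(m-1)$.

For $j<J$, the bounds $\ell_j,u_j$ differ from $2\ell_{j+1},2u_{j+1}$ by at most one. Doubling both bounds doubles $U$, so Lemma 3 gives $|U_j-2U_{j+1}|\le2(m-1)$. Hence the loop starts with $U_j\le\pi\le\min(0,U_j+4m)$.

Each round therefore makes at most $4m^2$ decrements, and each search for a violated arc takes $O(m^3)$ operations. ∎

**Example 2.** Take the margins $w$ of Example 1 and one manipulator of weight one, so that $\ell=w-1$ and $u=w+1$. The values of $U$ at $a,b,c,d$ are $-2,0,0,-2$, and $F=\{b,c\}$. Algorithm 1 gives $\Lambda_c=(c\succ d\succ a\succ b)$. After this vote is cast, the scores are $41,45,47,43$, and Sum elects $c$. ∎

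### 3.3 Constructing the blocking vote

Admissibility involves exponentially many cuts, while a vote that restrains $z$ enforces (1) only on its $m-1$ proper prefixes. We show that a suitable chain of prefixes already excludes every candidate outside $F$. Below, $\mathbf 1_Z$ is the indicator function of $Z$.

**Algorithm 3.** Construction of the blocking vote.
```
Input: integral weightings ℓ ≤ u and the potential U.
Z = C \ F;  π = U
for i = 1, ..., |C \ F| do
    choose an arc (x_i, y_i) violated by U + 1_Z
    π(y_i) = U(y_i) + i/m;  remove y_i from Z
let Δ be a list with the single block C
for each value θ of u(p,q) + π(q), in increasing order, do
    replace each block by the strong components of G_θ(π)
    that it contains, in topological order
order each remaining block arbitrarily and return Δ
```

**Proposition 2.** *Algorithm 3 runs in polynomial time. If its output $\Delta$ restrains $z$, then $\mathrm{Sum}(z)\subseteq F$.*

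*Proof.* Let $Z_i$ be the set $Z$ at the start of iteration $i$. If $Z_i$ is nonempty, then $U+\mathbf 1_{Z_i}$ is nonpositive and exceeds $U$ somewhere. By Lemma 3, it violates an arc $(x_i,y_i)$. Lemma 4 with $\rho=U$ shows that $y_i\in Z_i$. So the first loop is well defined, and the $y_i$ enumerate $\mathcal C\setminus F$. Both loops take polynomial time.

From now on, $\pi$ is the potential at the end of the first loop. Since $i\le m-1$, it is zero on $F$ and negative elsewhere.

**Claim 1.** *The potential $\pi$ violates every arc $(x_i,y_i)$.*

Let $X$ witness that $U+\mathbf 1_{Z_i}$ violates this arc, and let $(p,q)$ enter $X$. By integrality,
$$u(p,q)+U(q)+\mathbf 1_{Z_i}(q)\le\ell(x_i,y_i)+U(y_i).$$
The difference $\pi(q)-U(q)$ is less than one if $q\in Z_i$, and less than $i/m$ otherwise. In both cases,
$$u(p,q)+\pi(q)<\ell(x_i,y_i)+U(y_i)+i/m=\ell(x_i,y_i)+\pi(y_i).$$
This proves Claim 1.

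**Claim 2.** *Each of these violations has a witness that is a prefix of $\Delta$.*

For each value $\theta$ in the second loop, the strong components of $G_\theta(\pi)$ are intervals of $\Delta$, and all its arcs between different components are forward. This holds for the first value, where the digraph is complete. It then follows by induction, since increasing $\theta$ only deletes arcs and the algorithm only reorders candidates within blocks.

Take $\theta=\ell(x_i,y_i)+\pi(y_i)$. Because $\ell\le u$, the digraph $G_\theta(\pi)$ contains $(x_i,y_i)$. In particular, it is one of the digraphs considered in the loop. By Claim 1, it has no path from $y_i$ to $x_i$. So the component of $x_i$ comes strictly before that of $y_i$. No arc of $G_\theta(\pi)$ enters the prefix that ends with the component of $x_i$. This prefix is a witness, which proves Claim 2.

Now let $\Delta$ restrain $z$, and put $\rho=\sigma_z-\max\sigma_z$. For each nonempty proper prefix $X$, Lemma 1 gives
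$$\mathrm{out}(\ell,\rho,X)\le\mathrm{out}(z,\rho,X)=\mathrm{in}(z,\rho,X)\le\mathrm{in}(u,\rho,X).$$
By Claim 2 and Lemma 4, the maximum of $\rho-\pi$ is not attained at any $y_i$. It is therefore attained in $F$, where $\rho-\pi=\rho\le0$. Hence $\rho\le\pi$ everywhere. In particular, $\rho$ is negative outside $F$. ∎

This proves Theorem 1 for Sum.

**Example 3.** In Example 2, the first loop may choose $(d,a)$ and then $(b,d)$. This gives $\pi(a)=-7/4$ and $\pi(d)=-3/2$. When $\theta$ passes $7$, the candidates split into $\{b\}$ and $\{a,c,d\}$. When it passes $17$, the second block splits into $c,d,a$. Thus $\Delta=(b\succ c\succ d\succ a)$ blocks both $a$ and $d$. ∎

### 3.4 River and Schulze's rule

River gives priority to the strongest arcs of an out-branching, and Schulze's rule to the weakest. We express both priorities through rapidly growing weights. Put $B=2^{m^2}$. For each positive integer $r$, let
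$$I_r=[B^{2r},\,B^{2r+1}]\ \text{ if } f=\mathrm{Riv},\qquad I_r=[-B^{1-2r},\,-B^{-2r}]\ \text{ if } f=\mathrm{Sch}.$$
In both cases $I_r$ lies strictly below $I_{r+1}$. If a weighting $s$ has positive integer values, a *lift* of $s$ is a weighting $z$ with $z(e)\in I_{s(e)}$ for all $e$.

**Lemma 5.** *Let $f\in\{\mathrm{Riv},\mathrm{Sch}\}$, and let $s$ have positive integer values. Then $c\in f(s)$ if and only if $c\in\mathrm{Sum}(z)$ for some lift $z$ of $s$.*

*Proof.* We first treat $f=\mathrm{Riv}$.

$(\Rightarrow)$ Take an order of the arcs, sorted by $s$, for which River builds an out-branching $T$ rooted at $c$. Each $I_r$ contains more than $m^2$ powers of two. So some lift consists of distinct powers of two that decrease along the order. Let $T'$ be another out-branching. The first arc on which $T$ and $T'$ differ belongs to $T$, since River would have locked it if it belonged to $T'$. This arc outweighs all later arcs together. Hence $T$ is heavier than $T'$.

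$(\Leftarrow)$ Let $T$ be rooted at $c$ and heaviest among all out-branchings for a lift $z$. Sort the arcs by $s$, placing the arcs of $T$ first within each tie. Suppose that River locks an arc outside $T$, and let $e$ be the first one. By then, River has locked every arc of $T$ whose $s$-value is at least $s(e)$. The remaining arcs of $T$ have total weight at most $(m-1)z(e)/B<z(e)$. As all weights are positive, River's final out-branching is heavier than $T$, a contradiction. So River builds $T$.

Now let $f=\mathrm{Sch}$.

$(\Leftarrow)$ We use only the following property of a lift:
$$z<0,\qquad\text{and}\qquad s(e')>s(e)\ \text{ implies }\ |z(e')|\le|z(e)|/B.\tag{2}$$
Let $T$ be rooted at $c$ and heaviest among all out-branchings. Suppose that $\theta=S_s(x,c)>S_s(c,x)$ for some $x$. Call an arc *low* if its $s$-value is below $\theta$, and *high* otherwise.

The path from $c$ to $x$ in $T$ contains a low arc. Let $e$ be the last one, and let $y$ be its head. Then $y$ reaches $x$, and hence $c$, along high arcs. Every candidate is reachable from $c$ or $y$ in $T-e$. So $T-e$ together with the high arcs contains an out-branching $T'$ rooted at $y$. Its low arcs all belong to $T-e$, and by (2) its high arcs have total weight greater than $z(e)$. As all weights are negative, $T'$ is heavier than $T$, a contradiction.

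$(\Rightarrow)$ We break ties in favor of $c$, adapting Schulze's proof of resolvability [16]. Put $h(x)=S_s(x,c)$ for $x\neq c$, and $h(c)=\infty$. Call $(p,q)$ *favored* if $h(p)\ge h(q)$. Let $s'=2s+1$ on favored arcs and $s'=2s$ on the others. Fix $x\ne c$.

Every path from $x$ to $c$ has an arc $(p,q)$ with $h(p)\le h(x)<h(q)$. This arc is not favored. Since $h(p)\ge\min\{s(p,q),h(q)\}$, it also satisfies $s(p,q)\le h(x)$. Thus $S_{s'}(x,c)\le2h(x)$.

Next, $c$ reaches $x$ along favored arcs of $s$-value at least $h(x)$. We show this by induction in decreasing order of $h$. As $c\in\mathrm{Sch}(s)$, there is a path from $c$ to $x$ of strength at least $h(x)$. All its vertices have $h$-value at least $h(x)$. Let $p$ be its last vertex with $h(p)>h(x)$. The arcs after $p$ are favored, and either $p=c$ or the induction hypothesis applies to $p$. Thus $S_{s'}(c,x)\ge2h(x)+1$.

It follows that $\mathrm{Sch}(s')=\{c\}$. The weighting $z=-B^{1-s'}$ is a lift of $s$, and it satisfies (2) with $s'$ in place of $s$. The preceding direction gives $\mathrm{Sum}(z)=\{c\}$. ∎

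*Proof of Theorem 1 for Riv and Sch.* List the distinct values of $\ell$ and $u$ in increasing order, and give the $i$th value the *rank* $im^2$. Define
$$\ell^*(e)=\min I_{\mathrm{rank}(\ell(e))},\qquad u^*(e)=\max I_{\mathrm{rank}(u(e))}.$$
These numbers have $O(m^6)$ bits. Compute $F$, $\Lambda_c$ and $\Delta$ for Sum with the bounds $\ell^*\le u^*$.

Let $z$ be any weighting. It has fewer than $m^2$ values. So the rank extends to a strictly increasing map from the values of $\ell$, $u$ and $z$ to the positive integers. Put $s=\mathrm{rank}\circ z$. Then $f(z)=f(s)$, because $f$ only compares weights. In what follows, lifts of $s$ are compared with the bounds $\ell^*,u^*$.

Suppose that $\Lambda_c$ controls $z$. Choose the lift that takes upper endpoints on forward arcs and lower endpoints on backward arcs. Then $\Lambda_c$ controls this lift, so $c\in f(s)$ by Lemma 5. If $\Lambda_c$ strictly controls $z$, then it strictly controls every lift, so $f(s)=\{c\}$. If $\Delta$ restrains $z$, then it restrains every lift, so $f(s)\subseteq F$. ∎

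## 4 Unique Winners, Co-winners and Opponents

We now return to elections. Besides $M$, we allow a second coalition $M'$, which may be empty. We write $\mathcal W$ for the winning set after everyone has voted.

**Theorem 2.** *Fix a branching rule. Given $P^{NM}$ and disjoint coalitions $M$ and $M'$ of total weights $\alpha\ge\beta$, the following can be computed in polynomial time.*

*(i) A set $F$, votes $\Lambda_c$ for $c\in F$, and a vote $\Delta$. If all of $M$ cast $\Lambda_c$, then $c\in\mathcal W$ however $M'$ votes. If all of $M'$ cast $\Delta$, then $\mathcal W\subseteq F$ however $M$ votes.*

*(ii) When $\alpha>\beta$, a set $F^\circ$, votes $\Lambda^\circ_c$ for $c\in F^\circ$, and a vote $\Delta^\circ$. If all of $M$ cast $\Lambda^\circ_c$, then $\mathcal W=\{c\}$ however $M'$ votes. If all of $M'$ cast $\Delta^\circ$, then $\mathcal W\cap F^\circ\ne\emptyset$ however $M$ votes.*

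*Proof.* Let $w$ denote the margins of $P^{NM}$, and put
$$k=\alpha-\beta,\qquad \ell(e)=\varphi_e(w(e)-k),\qquad u(e)=\varphi_e(w(e)+k).$$
Let $z$ be the weighting of the final profile.

If all of $M$ cast the same vote, each of its forward arcs $e$ ends with margin at least $w(e)+k$, and each backward arc with margin at most $w(e)-k$. So this vote controls $z$. If all of $M'$ cast the same vote, its forward arcs end with margin at least $w(e)-k$, and its backward arcs with margin at most $w(e)+k$. So this vote restrains $z$. Part (i) now follows from Theorem 1.

For (ii), put $\varepsilon=1/(2m)$. Since $k\ge1$, we have $\ell+\varepsilon\le u-\varepsilon$. Apply Theorem 1 to these narrower bounds to obtain $F^\circ$, $\Lambda^\circ_c$ and $\Delta^\circ$. If all of $M$ cast $\Lambda^\circ_c$, then this vote strictly controls $z$ for the narrower bounds. Hence $\mathcal W=\{c\}$.

Suppose that all of $M'$ cast $\Delta^\circ$. Obtain $z'$ from $z$ by adding $\varepsilon$ on forward arcs and subtracting $\varepsilon$ on backward arcs. Then $\Delta^\circ$ restrains $z'$ for the narrower bounds, so $f(z')\subseteq F^\circ$.

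The weighting $z$ is integral. Passing to $z'$ changes every arc weight, path strength and score by less than $1/2$, so it preserves all strict comparisons among them. For each of the three maps, this gives $f(z')\subseteq f(z)$. As $f(z')$ is nonempty, $\mathcal W$ meets $F^\circ$. ∎

**Corollary 1.** *For every branching rule, co-winner WCM and unique winner WCM are solvable in polynomial time for any number of candidates and manipulators. Whenever a manipulation exists, there is one in which all manipulators cast the same vote. In particular, this holds for River with parallel-universe tie-breaking or with a fixed tie-breaking order on the arcs.*

*Proof.* Take $M'=\emptyset$, so that the conditions on its votes hold vacuously. Then $c$ can be made a co-winner exactly when $c\in F$. If $M\ne\emptyset$, it can be made the unique winner exactly when $c\in F^\circ$. If $M=\emptyset$, then $\mathcal W=F$. ∎

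In *online manipulation* [10], the remaining voters vote in a given order, and each sees the earlier votes. Some of them form a coalition, which must reach its goal whatever the others do. In the co-winner model, the constructive goal is that $\mathcal W$ meets a given set of candidates. The destructive goal is that $\mathcal W$ avoids it.

**Corollary 2.** *Fix a branching rule and a profile of votes already cast. Divide the remaining weighted voters into camps $A$ and $A'$, and let $Q\subseteq\mathcal C$. Either $A$ has a vote that guarantees $\mathcal W\cap Q\ne\emptyset$ when all its members cast it, or $A'$ has a vote that guarantees $\mathcal W\cap Q=\emptyset$ when all its members cast it. The camp and its vote can be found in polynomial time. Hence constructive and destructive online WCM are polynomial in the co-winner model, and the answer does not depend on the order of voting.*

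*Proof.* If $A$ is at least as heavy as $A'$, apply Theorem 2(i) with $M=A$. If some $c$ lies in $F\cap Q$, then $A$ casts $\Lambda_c$. Otherwise $A'$ casts $\Delta$.

If $A'$ is heavier, apply Theorem 2(ii) with $M=A'$. If some $c$ lies in $F^\circ\setminus Q$, then $A'$ casts $\Lambda_c^\circ$. Otherwise $F^\circ\subseteq Q$, and $A$ casts $\Delta^\circ$.

In every case the vote succeeds against all votes of the other camp, so the order is irrelevant. ∎

## 5 River vs Other Locking Rules

We now show that any policy that changes River's winners makes manipulation hard. We use the following problem, which is NP-complete by Fortune, Hopcroft and Wyllie [5].

**Two disjoint paths.** Given a digraph $D$ with four distinct vertices $s,b,g,t$, are there vertex-disjoint directed paths from $s$ to $b$ and from $g$ to $t$?

**Theorem 3.** *For every locking rule, one of the following holds.*

*(i) It elects the same winner as River for every order of the arcs. In this case WCM is polynomial under fixed or parallel-universe tie-breaking.*

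*(ii) UCM is NP-hard with a single manipulator, in both the co-winner and the unique winner versions, however ties between margins are broken.*

*Proof.* By a *component* we mean a weakly connected component of $(\mathcal C,L)$. Call a step *bridging* if it locks an arc whose ends lie in different components and whose head is not a source.

Until the first bridging step, every component has a unique source, and the components and sources are the same as under River. To see this inductively, note that the unique source of a component reaches all of it. Thus an arc into a source is locked exactly when it comes from another component. The two components then merge and again have one source. Any other non-bridging step changes neither components nor sources. So if no run contains a bridging step, then (i) holds by Corollary 1.

Otherwise, fix a run with a bridging step, and let $(a,g)$ be the first bridging arc. Let $c$ and $b$ be the sources of the components of $a$ and $g$ just before this step. Let $e_1,\dots,e_r=(a,g)$ be the arcs locked so far, in order. They form a fixed acyclic digraph $H$, whose vertices we take to be the ends of these arcs. The vertices $b,c,g$ are distinct. Both $b$ and $c$ are sources of $H$, and both reach $g$ in $H$.

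Take an instance of two disjoint paths. We may assume that no arc of $D$ enters $s$ or $g$, and that none leaves $b$. Identify the vertices $b$ and $g$ of $D$ with those of $H$, keeping all other vertices distinct. The candidates are the vertices of $H$ and $D$, together with a new candidate $v_e$ for each arc $e$ of $D$. The preferred candidate is $c$. The non-manipulators produce the following margins, and all remaining pairs have margin zero.

| class | arcs | margin |
|---|---|---|
| 1 | $e_i$, for $1\le i\le r$ | $28+4(r-i)$ |
| 2 | $(p,v_e)$, for each arc $e=(p,q)$ of $D$ | 24 |
| 3 | $(v_e,q)$, for each arc $e=(p,q)$ of $D$ | 20 |
| 4 | $(t,c)$ | 16 |
| 5 | $(c,s)$ | 12 |
| 6 | $(b,c)$ | 8 |
| 7 | $(c,x)$, for each $x$ not joined to $c$ above | 4 |

Such a profile can be built in polynomial time [11]. One vote changes each margin by one. Hence the classes are examined in the listed order, before all other arcs. The arcs $e_1,\dots,e_r$ come first, in this order. Each meets the same locked set as in the fixed run, so all are locked.

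$(\Rightarrow)$ Suppose that the two paths exist. The manipulator ranks at the top the candidates $v_e$ with $e$ on one of the paths, and ranks all other $v_e$ at the bottom.

All arcs of class 2 are locked, since their heads are isolated when they are examined. In class 3, the arcs that belong to the two paths have margin 21 and come first. Their heads are distinct sources. They close no cycle, because the first path meets $H$ only at its last vertex, the second meets $H$ only at its first vertex, and the paths are disjoint. So they are all locked.

Now $c$ reaches $t$ through $g$, and $s$ reaches $b$. Whatever happens to the rest of class 3, both $c$ and $s$ remain sources. Hence $(t,c)$ is skipped, $(c,s)$ is locked, and $(b,c)$ is skipped. All other arcs into $c$ have negative margin. Thus $c$ wins under every tie-breaking order.

$(\Leftarrow)$ Suppose that $c$ wins for some vote and some tie-breaking order. Then $c$ is a source throughout, so both $(t,c)$ and $(b,c)$ were skipped because they closed cycles.

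When $(t,c)$ is examined, there is therefore a locked path from $c$ to $t$ within classes 1–3. Such a path can leave the vertices of $H$ only from $g$. Its final part gives a locked path $P_2$ from $g$ to $t$ in the subdivision of $D$ formed by classes 2 and 3.

When $(b,c)$ is examined, there is a locked path from $c$ to $b$. It avoids $g$, since $b$ reaches $g$ and the locked graph is acyclic. As $b$ is a source of $H$, the path must leave the vertices of $H$, and it can do so only through $(c,s)$. Its final part gives a locked path $P_1$ from $s$ to $b$ in the subdivision of $D$.

If $P_1$ and $P_2$ shared a vertex, then $g$ would reach $b$ along locked arcs, contradicting acyclicity. So they yield the two disjoint paths in $D$. This proves (ii). ∎

**Example 4.** Consider the policy that follows River except that it accepts the first arc to reach step 3. Here $H$ can be taken to consist of the arcs $(b,g)$ and $(c,g)$. This rule locks at most one more arc than River does, yet it is NP-hard to manipulate. The same $H$ works for ranked pairs, and for the rule that allows at most $d$ defeats per candidate for any fixed $d\ge2$. ∎

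## 6 Conclusions

The vulnerability of Schulze's rule found in [8] is shared by every branching rule. For these rules, a weighted coalition can compute a successful vote in polynomial time whenever one exists, and its members need not split their votes. Among locking rules the boundary is exact: unless P = NP, manipulation is polynomial only for those that elect River's winners. The restriction that makes River simpler than ranked pairs thus also removes its worst-case resistance to manipulation.

Our algorithms do not cover tie-breaking orders that depend on the manipulators' own votes, or the unique winner version of online manipulation. It also remains open whether the potential $U$ can be computed for Sum in strongly polynomial time.
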